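# A SHORT PROOF OF THE ADAPTIVE RISK BOUND FOR I.I.D. STOCHASTIC DIFFERENTIAL EQUATIONS WITH SPACE-TIME DEPENDENT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Genon-Catalot estimate the functions $\alpha_1,\dots,\alpha_K$ in a drift $\sum_j\alpha_j(t)g_j(x)$ from $N$ independent paths, by penalized least squares. We give a short, self-contained proof of their oracle inequality and of the two theorems that precede it. One Gaussian integral replaces chaining, and a fixed finite grid replaces the Garsia-Rodemich-Rumsey lemma. The proof needs no condition on the orthonormal basis, works for every penalty constant $\kappa>2$, and gives a leading constant arbitrarily close to 1. We also show that two dependences omitted from the constants of the original statement cannot be dispensed with.

**Keywords and phrases:** Adaptive estimation. Exponential martingale. Inhomogeneous diffusions. Model selection. Oracle inequality. Projection estimator.

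## 1. Introduction

Let $X_1,\dots,X_N$ be the solutions of

$$dX_i(t)=a(t)^Tg(X_i(t))\,dt+\sigma(t,X_i(t))\,dW_i(t),\qquad X_i(0)=\eta_i, \tag{1}$$

where the $W_i$ are independent Brownian motions and the $\eta_i$ are i.i.d. and independent of them. The paths are observed continuously on a fixed interval $[0,\tau]$. The functions $g=(g_1,\dots,g_K)^T$ and $\sigma$ are given, and the problem is to estimate $a=(\alpha_1,\dots,\alpha_K)^T$.

Drift estimation from repeated paths has mostly been developed for time-homogeneous equations. Comte and Genon-Catalot (2020) use projections, Denis *et al.* (2021) a ridge estimator, and Marie and Rosier (2023) kernels. Comte and Marie (2025) treat an additive drift involving an exogenous process.

Model (1) is studied in Comte and Genon-Catalot (2023), hereafter [CGC]. That paper compares an empirical norm with its expectation, bounds the risk of least squares on a fixed space, and obtains as its main result an oracle inequality for a data-driven choice of the space. The norm comparison uses moment bounds for path increments, Rosenthal's inequality and the Garsia-Rodemich-Rumsey lemma. The risk bounds use perturbation of matrix inverses and explicit formulae for random projections. The deviation bound behind the oracle inequality is taken from the chaining argument of Baraud *et al.* (2001, Proposition 6.1). We know of no other proof for this model.

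We prove the three theorems, under the same numbers, without these tools. There are three steps.

1. The norms need only be compared up to a fixed accuracy. A time grid that does not depend on $N$ is therefore enough.
2. The normal equations bound the noise term of a $D$-dimensional space by a weighted sum of $D+1$ squared stochastic integrals, plus a small fraction of the loss. No pairs of spaces appear.
3. Averaging the exponential martingale over a Gaussian parameter bounds the Laplace transform of this sum. The sum over all spaces is then a geometric series.

Beyond elementary Itô calculus, we use only the three textbook facts recalled in the Appendix.

Each device has a history. The first is the bracketing proof of the uniform law of large numbers, see van der Vaart (1998, Section 19.2). We apply it to an event introduced in [CGC], in the spirit of Cohen *et al.* (2013). Splitting the noise into a chi-square part and a component along the bias is standard in model selection, see Birgé and Massart (2001, 2007) and Massart and Rivoirard (2025). The value $\kappa=2$ is that of Mallows (1973). The Gaussian average is the argument of Hsu *et al.* (2012) for quadratic forms, and a version of the method of mixtures (de la Peña *et al.* (2009)). Marushkevych *et al.* (2026) use that method for Ornstein-Uhlenbeck drifts. Our contribution is the reduction of the results of [CGC] to these devices, and the sharper statements that follow.

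Section 2 contains the assumptions and the norm comparison. Section 3 defines the estimators, states the risk bounds and compares them with those of [CGC]. Remarks follow in Section 4, proofs in Section 5, and the Appendix is Section 6.

## 2. Notation, assumptions and preliminary results

**Notation.** We write $|x|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|$ for the norm of $\mathbb H=\mathbb L^2([0,\tau];\mathbb R^K)$. The symbol $C_p$ denotes a finite constant that may change from line to line. It may depend on $p$, on the model (1), and on the parameters $\varepsilon,\delta,\kappa_0,c_1,c_2$ introduced below. It never depends on $N$, on the projection spaces or on the penalty constant $\kappa$.

### 2.1. Assumptions

We keep the labels of [CGC]. Set

$$S_N(t)=\frac1N\sum_{i=1}^N g(X_i(t))g(X_i(t))^T,\qquad S(t)=\mathbb E\,S_N(t).$$

**[H1]** The $g_j$ are Lipschitz. The function $\sigma$ is $C^1$ and has linear growth in $x$, uniformly in $t\le\tau$. All moments of $\eta_1$ are finite.

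**[H2]** The function $a$ is continuous.

**[H3]** The matrix $S(t)$ is invertible for every $t\in[0,\tau]$.

For model selection we add:

**[H5]** $\|\sigma\|_\infty:=\sup_{t\le\tau,\,x\in\mathbb R}|\sigma(t,x)|<\infty$.

In [CGC] it is also assumed that $S_N(t)$ is almost surely invertible and that the basis satisfies a sup-norm bound [H4]. We need neither.

By (A1) of the Appendix, the variables

$$H_i=\sup_{t\le\tau}|g(X_i(t))|\,\big(1+|\sigma(t,X_i(t))|\big)$$

have moments of all orders. Hence $S$ is continuous, by dominated convergence. By [H3], the eigenvalues of the matrices $S(t)$ then lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$.

### 2.2. Comparison of the norms

For $v,w\in\mathbb H$, let

$$\langle v,w\rangle_N=\int_0^\tau v(t)^TS_N(t)w(t)\,dt,\qquad \langle v,w\rangle_\tau=\int_0^\tau v(t)^TS(t)w(t)\,dt,$$

with associated seminorm $\|\cdot\|_N$ and norm $\|\cdot\|_\tau$. Then $\mathbb E\|v\|_N^2=\|v\|_\tau^2$ and $s_-\|v\|^2\le\|v\|_\tau^2\le s_+\|v\|^2$. For $0<\varepsilon<1$, define

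$$\mathcal O_N(\varepsilon)=\Big\{\sup_{t\le\tau}\|S(t)^{-1/2}S_N(t)S(t)^{-1/2}-\mathrm{Id}\|_{\rm op}\le\varepsilon\Big\}.$$

**Theorem 1.** *Assume* [H1]-[H3]. *On $\mathcal O_N(\varepsilon)$,*

$$|\langle v,w\rangle_N-\langle v,w\rangle_\tau|\le\varepsilon\|v\|_\tau\|w\|_\tau\qquad\text{for all }v,w\in\mathbb H. \tag{2}$$

*Moreover, $\mathbb P(\mathcal O_N(\varepsilon)^c)\le C_pN^{-p}$ for every $p\ge1$.*

Theorem 1 of [CGC] is the case $\varepsilon=1/2$, $v=w$.

## 3. Definition and study of the estimators

### 3.1. Contrast and truncated estimator

Let $(\varphi_l)_{l\ge1}$ be any orthonormal system of $\mathbb L^2([0,\tau])$. For a vector $\mathbf m=(m_1,\dots,m_K)$ of positive integers, put $|\mathbf m|=m_1+\dots+m_K$ and

$$V_{\mathbf m}=\prod_{j=1}^K\operatorname{span}(\varphi_1,\dots,\varphi_{m_j})\subset\mathbb H.$$

We take $N\ge K$ and set $\mathcal M_N=\{\mathbf m:|\mathbf m|\le N\}$. Let $a_{\mathbf m}$ be the projection of $a$ on $V_{\mathbf m}$ for $\langle\cdot,\cdot\rangle_\tau$. The bias is

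$$b_{\mathbf m}=\|a_{\mathbf m}-a\|_\tau=\inf_{h\in V_{\mathbf m}}\|h-a\|_\tau.$$

The contrast and the noise are

$$U_N(h)=\|h\|_N^2-\frac2N\sum_{i=1}^N\int_0^\tau h(t)^Tg(X_i(t))\,dX_i(t),$$

$$\nu_N(h)=\frac1N\sum_{i=1}^N\int_0^\tau h(t)^Tg(X_i(t))\,\sigma(t,X_i(t))\,dW_i(t).$$

We evaluate them only on the finite-dimensional space $V_{(N,\dots,N)}+\mathbb Ra$, where we fix versions of the integrals that are linear in $h$. By (1),

$$U_N(h)-U_N(a)=\|h-a\|_N^2-2\nu_N(h-a). \tag{3}$$

Fix $c_1,c_2>0$. Let $\Lambda_N$ be the event that, for all $t\le\tau$, $S_N(t)$ is invertible and $\|S_N(t)^{-1}\|_{\rm op}\le c_1N^{c_2}$. On $\Lambda_N$, the contrast has a unique minimizer $\widehat a_{\mathbf m}$ over $V_{\mathbf m}$. By (3), it satisfies the normal equations

$$\langle\widehat a_{\mathbf m}-a,v\rangle_N=\nu_N(v),\qquad v\in V_{\mathbf m}. \tag{4}$$

The estimator of [CGC] is $\widetilde a_{\mathbf m}=\widehat a_{\mathbf m}$ on $\Lambda_N$, and $\widetilde a_{\mathbf m}=0$ elsewhere.

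### 3.2. Risk bounds on a fixed space

The functions with one component equal to some $\varphi_l$ and the others zero provide a basis of $V_{\mathbf m}$. In this basis, let $\Psi_{\mathbf m}$ and $\Theta_{\mathbf m}$ be the matrices of the quadratic forms $\|h\|_\tau^2$ and

$$N\,\mathbb E\,\nu_N(h)^2=\int_0^\tau\mathbb E\big[(h(t)^Tg(X_1(t)))^2\sigma^2(t,X_1(t))\big]dt. \tag{5}$$

**Theorem 2.** *Assume* [H1]-[H3]. *For all $\mathbf m\in\mathcal M_N$ and $p\ge1$,*

$$\mathbb E\|\widetilde a_{\mathbf m}-a\|_N^2\le b_{\mathbf m}^2+2\,\frac{\operatorname{Tr}(\Psi_{\mathbf m}^{-1}\Theta_{\mathbf m})}N+\frac{C_p}{N^p},$$

$$\mathbb E\|\widetilde a_{\mathbf m}-a\|_\tau^2\le 2b_{\mathbf m}^2+4\,\frac{\operatorname{Tr}(\Psi_{\mathbf m}^{-1}\Theta_{\mathbf m})}N+\frac{C_p}{N^p}.$$

*The trace is at most $|\mathbf m|\,s_-^{-1}\max_j\sup_{t\le\tau}\mathbb E[g_j^2(X_1(t))\sigma^2(t,X_1(t))]$. Under* [H5], *it is at most $\|\sigma\|_\infty^2|\mathbf m|$.*

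This contains Theorem 2 and Corollary 1 of [CGC], where $p=1$ and the second bound has $5b_{\mathbf m}^2$.

### 3.3. Model selection

On $\Lambda_N$, choose measurably

$$\widehat{\mathbf m}\in\arg\min_{\mathbf m\in\mathcal M_N}\big\{U_N(\widehat a_{\mathbf m})+\operatorname{pen}(\mathbf m)\big\},\qquad \operatorname{pen}(\mathbf m)=\kappa\|\sigma\|_\infty^2\frac{|\mathbf m|}N.$$

Set $\widetilde a=\widehat a_{\widehat{\mathbf m}}$ on $\Lambda_N$, and $\widetilde a=0$ elsewhere. The main result is the following.

**Theorem 3.** *Assume* [H1]-[H3] *and* [H5]. *Let $\kappa_0>2$ and $\delta>0$. There is a constant $A$, depending only on $K,\kappa_0,\delta$, such that for all $\kappa\ge\kappa_0$, $N\ge K$ and $p\ge1$,*

$$\mathbb E\|\widetilde a-a\|_N^2\le(1+\delta)\min_{\mathbf m\in\mathcal M_N}\big\{b_{\mathbf m}^2+\operatorname{pen}(\mathbf m)\big\}+A\frac{\|\sigma\|_\infty^2}N+\frac{C_p}{N^p}. \tag{6}$$

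*The same bound holds for $\mathbb E\|\widetilde a-a\|_\tau^2$.*

### 3.4. Discussion about constants

Theorem 3 of [CGC] is printed as

$$\mathbb E\|\widetilde a-a\|_N^2\le4\min_{\mathbf m\in\mathcal M_N}\Big\{b_{\mathbf m}^2+\|\sigma\|_\infty^2\frac{|\mathbf m|}N\Big\}+\frac CN \tag{7}$$

for all $\kappa$ above a numerical threshold, with $C$ depending on $K$, $\|\sigma\|_\infty$ and $G^2=\max_j\sup_t\mathbb Eg_j^2(X_1(t))$. The proof given there actually leads to the main term $\min_{\mathbf m}\{3b_{\mathbf m}^2+4\operatorname{pen}(\mathbf m)\}$, for $\kappa\ge608$, and to a constant $C$ that also involves $a$. Theorem 3 above compares with these as follows.

- With $\kappa_0=5/2$ and $\delta=1/3$, it gives the bound reached in [CGC] for all $\kappa\ge5/2$, with both 3 and 4 replaced by $4/3$.
- For $2<\kappa<4$, the choice $\kappa_0=\kappa$, $\delta=4/\kappa-1$ gives (7) itself. This range contains the values 2.5 and 3 used in the simulations of [CGC].
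- With $p=2$, the remainder is at most $(A\|\sigma\|_\infty^2+1)/N$ once $N\ge C_2$. So for large $N$, the constant $C$ has the announced dependence.

The printed statement does need these qualifications.

**Proposition 1.** *Under all the assumptions of* [CGC]:

*(a) There is a model in which, for each sufficiently large $\kappa$, no constant $C$ makes (7) true for all $N$.*

*(b) For any $\kappa$, no constant $C$ depending only on $K,G,\|\sigma\|_\infty$ makes (7) true for all $a$ and all $N$.*

## 4. Concluding remarks

The estimators depend only on the spaces $V_{\mathbf m}$, and the orthonormal system is arbitrary. By Gram-Schmidt, any linearly independent sequence may therefore be used. This includes the Laguerre functions restricted to $[0,\tau]$, which [CGC] use numerically but leave outside their theory.

The rates of [CGC] follow as usual. If the squared distance from $\alpha_j$ to $\operatorname{span}(\varphi_1,\dots,\varphi_m)$ is $O(m^{-2\beta_j})$ with $\beta_j>0$, the right side of (6) is $O(N^{-2\beta/(2\beta+1)})$, where $\beta=\min_j\beta_j$.

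We make no claim for $\kappa\le2$. The constant $A$ can be computed from the proof. The constant $C_p$ is not explicit, because the size of the grid comes from dominated convergence.

## 5. Proofs

### 5.1. Proof of Theorem 1

Inequality (2) follows from the Cauchy-Schwarz inequality applied to $S^{1/2}v$ and $S^{1/2}w$. For the probability bound, set

$$Y_i(t)=S(t)^{-1/2}g(X_i(t))g(X_i(t))^TS(t)^{-1/2}-\mathrm{Id}.$$

These processes are i.i.d., centered and continuous, with $\|Y_i(t)\|_{\rm op}\le1+H_i^2/s_-$. Let $[t]$ be the last point of the grid $\{l\tau/n:0\le l\le n\}$ not exceeding $t$, and let

$$R_i=\sup_{t\le\tau}\|Y_i(t)-Y_i([t])\|_{\rm op}.$$

By uniform continuity of the paths and dominated convergence, we can fix $n$, independent of $N$, such that $\mathbb ER_1\le\varepsilon/3$. Writing a bar for the average over $i\le N$, we have

$$\sup_{t\le\tau}\|\overline Y(t)\|_{\rm op}\le\max_{0\le l\le n}\|\overline Y(l\tau/n)\|_{\rm op}+(\overline R-\mathbb ER_1)+\varepsilon/3.$$

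Thus, outside $\mathcal O_N(\varepsilon)$, either $\overline R-\mathbb ER_1$ or an entry of some $\overline Y(l\tau/n)$ exceeds $\varepsilon/(3K)$ in absolute value.

Each of these $(n+1)K^2+1$ quantities is an average of $N$ centered i.i.d. real variables with all moments finite. For integer $p$, its moment of order $2p$ is at most $C_pN^{-p}$. Indeed, on expanding the power, only the $O(N^p)$ terms in which no index occurs exactly once can have nonzero mean. Markov's inequality and a union bound conclude. $\square$

### 5.2. Two lemmas

Fix $\varepsilon\in(0,1)$ and put $\Omega_N=\mathcal O_N(\varepsilon)\cap\Lambda_N$.

For each $\mathbf m$, take a basis $e_1,\dots,e_{|\mathbf m|}$ of $V_{\mathbf m}$ that is orthonormal for $\langle\cdot,\cdot\rangle_\tau$. Let $e_0=(a_{\mathbf m}-a)/b_{\mathbf m}$, or $e_0=0$ if $b_{\mathbf m}=0$. The functions $e_0,\dots,e_{|\mathbf m|}$ are deterministic and orthogonal for $\langle\cdot,\cdot\rangle_\tau$. Define

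$$Z_{\mathbf m}=\sup_{v\in V_{\mathbf m},\,\|v\|_\tau\le1}\nu_N(v)=\Big(\sum_{j=1}^{|\mathbf m|}\nu_N(e_j)^2\Big)^{1/2},$$

$$\zeta_{\mathbf m}=\nu_N(e_0),\qquad Q_{\mathbf m}=(2+\varepsilon)Z_{\mathbf m}^2+\varepsilon^{-1}\zeta_{\mathbf m}^2.$$

The first lemma is pathwise.

**Lemma 1.** *(i) On $\Lambda_N$, if $\rho>0$ is such that $\|\cdot\|_\tau^2\le\rho\|\cdot\|_N^2$, then for all $h\in V_{\mathbf m}$,*

$$\|\widehat a_{\mathbf m}-a\|_N^2\le\|h-a\|_N^2+\rho Z_{\mathbf m}^2.$$

*(ii) On $\Omega_N$,*

$$2\nu_N(\widehat a_{\mathbf m}-a)\le Q_{\mathbf m}+2\varepsilon\|\widehat a_{\mathbf m}-a\|_\tau^2.$$

**Proof of Lemma 1.** (i) Let $v=\widehat a_{\mathbf m}-h$. By (4),

$$\|\widehat a_{\mathbf m}-a\|_N^2-\|h-a\|_N^2=2\nu_N(v)-\|v\|_N^2\le2Z_{\mathbf m}\|v\|_\tau-\rho^{-1}\|v\|_\tau^2\le\rho Z_{\mathbf m}^2.$$

(ii) Let $v=\widehat a_{\mathbf m}-a_{\mathbf m}$ and $d=\|\widehat a_{\mathbf m}-a\|_\tau$. Orthogonality, then (2) and (4), give

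$$\|v\|_\tau^2=\langle\widehat a_{\mathbf m}-a,v\rangle_\tau\le\nu_N(v)+\varepsilon d\|v\|_\tau.$$

Hence $\|v\|_\tau\le Z_{\mathbf m}+\varepsilon d$. Since $\widehat a_{\mathbf m}-a=v+b_{\mathbf m}e_0$ and $b_{\mathbf m}\le d$,

$$2\nu_N(\widehat a_{\mathbf m}-a)\le2Z_{\mathbf m}(Z_{\mathbf m}+\varepsilon d)+2|\zeta_{\mathbf m}|d.$$

Now use $2Z_{\mathbf m}d\le Z_{\mathbf m}^2+d^2$ and $2|\zeta_{\mathbf m}|d\le\varepsilon^{-1}\zeta_{\mathbf m}^2+\varepsilon d^2$. $\square$

The second lemma handles $\Omega_N^c$ for both norms and all the estimators at once.

**Lemma 2.** *Let $L_N$ be the largest of the losses $\|\widetilde a_{\mathbf m}-a\|_N^2$ and $\|\widetilde a_{\mathbf m}-a\|_\tau^2$, for $\mathbf m\in\mathcal M_N$. Then $\mathbb E[L_N\mathbf 1_{\Omega_N^c}]\le C_pN^{-p}$ for every $p\ge1$.*

**Proof of Lemma 2.** On $\mathcal O_N(\varepsilon)$, the eigenvalues of $S_N(t)$ are at least $(1-\varepsilon)s_-$. So $\Omega_N=\mathcal O_N(\varepsilon)$ for all large $N$. By Theorem 1, $\mathbb P(\Omega_N^c)\le C_pN^{-p}$ for every $p$. By the Cauchy-Schwarz inequality, it is enough to show that $\mathbb EL_N^2$ is bounded by a polynomial in $N$.

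Off $\Lambda_N$, all the estimators vanish. On $\Lambda_N$, apply Lemma 1(i) with $h=0$ and $\rho=1+s_+c_1N^{c_2}$. In both cases,

$$L_N\le\|a\|_\tau^2+\rho\|a\|_N^2+\rho^2Z_{(N,\dots,N)}^2.$$

By convexity, $\mathbb E\|a\|_N^4\le\|a\|^4\,\mathbb EH_1^4$. If $\|e\|_\tau=1$, then $\nu_N(e)$ is an average of stochastic integrals with brackets at most $H_i^2/s_-$. By convexity and (A2), $\mathbb E\nu_N(e)^4\le c\,s_-^{-2}\,\mathbb EH_1^4$, with $c$ numerical. Therefore

$$\mathbb EZ_{(N,\dots,N)}^4\le c\,(KN)^2s_-^{-2}\,\mathbb EH_1^4.\qquad\square$$

### 5.3. Proof of Theorem 2

The trace $\operatorname{Tr}(\Psi_{\mathbf m}^{-1}\Theta_{\mathbf m})$ does not depend on the basis in which the two forms are written. In the basis $(e_j)_{j\ge1}$, it equals $N\sum_{j\ge1}\mathbb E\nu_N(e_j)^2=N\,\mathbb EZ_{\mathbf m}^2$.

Take $\varepsilon=1/2$. On $\Omega_N$ we have $\|\cdot\|_\tau^2\le2\|\cdot\|_N^2$, so Lemma 1(i) gives

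$$\tfrac12\|\widetilde a_{\mathbf m}-a\|_\tau^2\le\|\widetilde a_{\mathbf m}-a\|_N^2\le\|a_{\mathbf m}-a\|_N^2+2Z_{\mathbf m}^2.$$

Taking expectations, and using Lemma 2 on $\Omega_N^c$, proves both risk bounds.

The eigenvalues of $\Psi_{\mathbf m}$ are at least $s_-$, so the trace is at most $s_-^{-1}\operatorname{Tr}\Theta_{\mathbf m}$. By (5), each diagonal entry of $\Theta_{\mathbf m}$ is at most $\max_j\sup_t\mathbb E[g_j^2(X_1(t))\sigma^2(t,X_1(t))]$. Under [H5], (5) gives $N\,\mathbb E\nu_N(e_j)^2\le\|\sigma\|_\infty^2$, which proves the last claim. $\square$

### 5.4. Proof of Theorem 3

Choose $\varepsilon\in(0,1/3)$, depending only on $\kappa_0$ and $\delta$, such that

$$\theta:=(1+\varepsilon)(2+\varepsilon)<\kappa_0,\qquad\frac{1+\varepsilon}{1-3\varepsilon}\le1+\delta.$$

Let $T=\max_{\mathbf k\in\mathcal M_N}(Q_{\mathbf k}-\operatorname{pen}(\mathbf k))_+$.

*Step 1: reduction to $T$.* Fix $\mathbf m\in\mathcal M_N$ and work on $\Omega_N$. By construction, $U_N(\widetilde a)+\operatorname{pen}(\widehat{\mathbf m})\le U_N(a_{\mathbf m})+\operatorname{pen}(\mathbf m)$. By (3), this reads

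$$\|\widetilde a-a\|_N^2\le\|a_{\mathbf m}-a\|_N^2-2b_{\mathbf m}\zeta_{\mathbf m}+\operatorname{pen}(\mathbf m)+2\nu_N(\widetilde a-a)-\operatorname{pen}(\widehat{\mathbf m}).$$

Applying Lemma 1(ii) at $\widehat{\mathbf m}$, we obtain

$$\|\widetilde a-a\|_N^2-2\varepsilon\|\widetilde a-a\|_\tau^2\le\|a_{\mathbf m}-a\|_N^2+\varepsilon b_{\mathbf m}^2+\varepsilon^{-1}\zeta_{\mathbf m}^2+\operatorname{pen}(\mathbf m)+T.$$

Let $\ell$ be either $\|\widetilde a-a\|_N^2$ or $\|\widetilde a-a\|_\tau^2$. By (2), $\|\cdot\|_N^2\ge(1-\varepsilon)\|\cdot\|_\tau^2$, so the left side is at least $(1-3\varepsilon)\ell$. All terms on the right are nonnegative, and $\mathbb E\zeta_{\mathbf m}^2\le\|\sigma\|_\infty^2/N$ by (5). Hence

$$(1-3\varepsilon)\,\mathbb E[\ell\,\mathbf 1_{\Omega_N}]\le(1+\varepsilon)b_{\mathbf m}^2+\operatorname{pen}(\mathbf m)+\frac{\|\sigma\|_\infty^2}{\varepsilon N}+\mathbb E[T\mathbf 1_{\Omega_N}]. \tag{8}$$

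*Step 2: a Gaussian integral.* If $\|\sigma\|_\infty=0$, then $T=0$. Otherwise, put $\xi(v)=\sqrt N\,\nu_N(v)/\|\sigma\|_\infty$. For deterministic $v$, this is the terminal value of a continuous martingale with bracket at most $\|v\|_N^2$. On $\Omega_N$, the bracket is thus at most $(1+\varepsilon)\|v\|_\tau^2$, and (A3) gives

$$\mathbb E\big[e^{\xi(v)}\mathbf 1_{\Omega_N}\big]\le e^{(1+\varepsilon)\|v\|_\tau^2/2}. \tag{9}$$

Fix $\mathbf k\in\mathcal M_N$, with its functions $e_0,\dots,e_{|\mathbf k|}$. Let $w_0=1/\varepsilon$ and $w_j=2+\varepsilon$ for $j\ge1$, so that $NQ_{\mathbf k}/\|\sigma\|_\infty^2=\sum_jw_j\xi(e_j)^2$. For $\lambda>0$ and real $z_j$, apply (9) to

$$v=\sum_{j=0}^{|\mathbf k|}\sqrt{2\lambda w_j}\,z_je_j,\qquad\text{for which}\quad\|v\|_\tau^2\le2\lambda\sum_jw_jz_j^2.$$

Integrate each $z_j$ against the standard normal law. Under that law, $e^{xz}$ has mean $e^{x^2/2}$, and $e^{yz^2}$ has mean $(1-2y)^{-1/2}$ for $y<1/2$. When $2\lambda(1+\varepsilon)/\varepsilon<1$, Tonelli's theorem therefore yields

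$$\mathbb E\Big[e^{\lambda NQ_{\mathbf k}/\|\sigma\|_\infty^2}\mathbf 1_{\Omega_N}\Big]\le\Big(1-2\lambda\frac{1+\varepsilon}\varepsilon\Big)^{-1/2}(1-2\lambda\theta)^{-|\mathbf k|/2}. \tag{10}$$

*Step 3: a geometric series.* Let $q=e^{-\lambda\kappa_0}(1-2\lambda\theta)^{-1/2}$. As $\lambda\to0$, we have $\log q=-\lambda(\kappa_0-\theta)+O(\lambda^2)$. So we can fix $\lambda$, depending only on $\kappa_0$ and $\varepsilon$, such that $q<1$ and the first factor on the right of (10) is at most 2. Using $x_+\le e^x$ and $\kappa\ge\kappa_0$,

$$\frac{\lambda N}{\|\sigma\|_\infty^2}\,\mathbb E[T\mathbf 1_{\Omega_N}]\le\sum_{\mathbf k\in\mathcal M_N}e^{-\lambda\kappa_0|\mathbf k|}\,\mathbb E\Big[e^{\lambda NQ_{\mathbf k}/\|\sigma\|_\infty^2}\mathbf 1_{\Omega_N}\Big]\le2\sum_{k_1,\dots,k_K\ge1}q^{|\mathbf k|}=2\Big(\frac q{1-q}\Big)^K.$$

Insert this in (8) and minimize over $\mathbf m$. On $\Omega_N^c$, use $\ell\le L_N$ and Lemma 2. This proves (6) for both norms, with

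$$A=\frac1{1-3\varepsilon}\Big[\frac1\varepsilon+\frac2\lambda\Big(\frac q{1-q}\Big)^K\Big].\qquad\square$$

### 5.5. Proof of Proposition 1

This subsection is not used in the proofs above. Take $K=\tau=1$, $\sigma\equiv1$, $\eta_i=0$, and the cosine basis $\varphi_1=1$, $\varphi_j(t)=\sqrt2\cos(\pi(j-1)t)$ for $j\ge2$. If $g$ is a nonzero constant and $a$ is continuous, all the assumptions of [CGC] hold.

(a) Take $g\equiv1$ and $a=\sum_jj^{-2}\varphi_j$. The three norms coincide, and $\Lambda_N$ is the whole space for large $N$. We have $b_m^2\sim1/(3m^3)$. Taking $m=\lceil N^{1/4}\rceil$ shows that the right side of (7) is at most $(16/3+o(1))N^{-3/4}$.

Here $\widehat a_m=\sum_{j\le m}y_j\varphi_j$ and $U_N(\widehat a_m)=-\sum_{j\le m}y_j^2$, where $y_j=j^{-2}+\gamma_j/\sqrt N$ and the $\gamma_j$ are independent standard normal variables. Fix $\kappa>4$ and let $J=\lceil(4N/\kappa)^{1/4}\rceil$. If $\widehat m>J$, comparing the criterion at $\widehat m$ and at $J$ gives

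$$\kappa(\widehat m-J)\le N\sum_{J<j\le\widehat m}y_j^2\le\sum_{J<j\le\widehat m}\Big(\frac\kappa2+2\gamma_j^2\Big).$$

By the strong law of large numbers, as $N\to\infty$,

$$\mathbb P(\widehat m>2J)\le\mathbb P\Big(\sup_{r>J}\frac1r\sum_{j=1}^r\gamma_j^2\ge\frac\kappa4\Big)\longrightarrow0.$$

The risk is therefore at least $\mathbb P(\widehat m\le2J)\,b_{2J}^2\sim\frac1{24}(\kappa/4)^{3/4}N^{-3/4}$. This contradicts (7) for large $N$ whenever $(\kappa/4)^{3/4}>128$.

(b) Take $N=1$, a constant $g$ with $0<g^2<1/c_1$, and $a\equiv B$. Then $\Lambda_1$ is empty, so the risk is $g^2B^2$. The right side of (7) is $4+C$. Let $B\to\infty$. $\square$

## 6. Appendix: three facts from stochastic calculus

Below, $p\ge1$ and $M$ is a continuous local martingale with $M_0=0$.

**(A1) Moments of solutions.** Let $X$ solve an Itô equation on $[0,\tau]$ whose coefficients are bounded by a constant times $1+|x|$. If $\mathbb E|X(0)|^{2p}<\infty$, then $\mathbb E\sup_{t\le\tau}|X(t)|^{2p}<\infty$. This is the usual consequence of (A2) and Gronwall's lemma, see Karatzas and Shreve (1991, Chapter 5, Problem 3.15).

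**(A2) Burkholder-Davis-Gundy inequality.** We have $\mathbb E\sup_{t\le\tau}|M_t|^{2p}\le c(p)\,\mathbb E\langle M\rangle_\tau^p$, where $c(p)$ depends only on $p$. See Revuz and Yor (1999, Chapter IV, Section 4).

**(A3) Exponential martingale.** We have $\mathbb E\exp(M_\tau-\langle M\rangle_\tau/2)\le1$. Indeed, by Itô's formula, $\exp(M-\langle M\rangle/2)$ is a positive local martingale starting from 1, and Fatou's lemma applies.
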